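\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mA}{\bm{A}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
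\newcommand{\vp}{\bm{p}}
\newcommand{\vo}{\bm{0}}
\newcommand{\ddb}{\partial\bar\partial}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Random embeddings for global optimization of functions with low holomorphic effective dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cartis and Otemissov showed that a Gaussian embedding of dimension $d$ solves an optimization problem depending on $d_e\le d$ linear features with a probability that is bounded below by a chi-squared tail, whatever the ambient dimension. We show that, for problems in complex variables, linearity is not needed. The features may be arbitrary holomorphic functions, with no restriction on their degree, growth, curvature or singularities. If $d=d_e$ or $d_e=1$, the probability of success is at least its value for linear features. In all other cases it is at least the value for $d_e+1$ linear features, and the worst-case probability of failure has the same leading term as in the linear case when the reduced domain is large. We also obtain the best constant in a theorem of Alexander: an analytic set of codimension $k$ in the unit ball of $\C^D$, at distance $\mu$ from the centre, meets at least a fraction $(1-\mu^2)^{D-k}$ of the $k$-dimensional linear subspaces. Over the reals, independence of the ambient dimension already fails for one quadratic feature.
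\end{abstract}

\begin{center}
\small\textbf{Keywords:} global optimization, random embeddings, intrinsic dimension, complex analytic sets, maximum principle
\end{center}

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\tag{P}\label{P}
\min_{\vx\in\C^D} f(\vx),
\end{equation}
where $f:\C^D\to\R$ is continuous and attains its minimum value $f^*$. The dimension $D$ may be very large, but we suppose that $f$ sees its argument only through a few \emph{features}:
\[
f(\vx)=g(h_1(\vx),\dots,h_{d_e}(\vx)).
\]
When the $h_j$ are linear, $f$ has low effective dimensionality in the sense of \cite{Wang,CO}. Many models have few features that are far from linear. For instance, if a model with parameters $\vx$ is fitted to $d_e$ observations, then the loss depends only on the $d_e$ predictions.

The method of random embeddings replaces \eqref{P} with
\begin{equation}\tag{RP}\label{RP}
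\min_{\vy\in\C^d} f(\mA\vy)\quad\text{subject to}\quad \|\vy\|\le\delta,
\end{equation}
where $\mA$ is a $D\times d$ complex Gaussian matrix (Appendix~\ref{app:gauss}) and $\delta>0$.

\begin{definition}[cf.\ \cite{CO}]
Problem \eqref{RP} is \emph{successful} if its minimum value is $f^*$.
\end{definition}

A lower bound on the probability of success remains valid if the ball in \eqref{RP} is enlarged to a box of half-width $\delta$, the domain used in \cite{CO}. The following example shows why we work with complex variables.

\begin{example}\label{ex:real}
Fix a unit vector $\vp\in\R^D$, and let
\[
h(\vx)=\sum_{j=1}^D(x_j-p_j)^2,\qquad f(\vx)=|h(\vx)-1/4|^2 .
\]
The point $\vp/2$ is a global minimizer. Over $\R^D$, the minimizers form the sphere of radius $1/2$ around $\vp$. A subspace meets this sphere only if the projection of $\vp$ onto it has squared length at least $3/4$. By Markov's inequality, a real Gaussian embedding therefore succeeds with probability at most $4d/(3D)$, however large $\delta$ is. Over $\C^D$, Theorem~\ref{thm:main} below shows that $d=1$ gives success with probability at least $e^{-1/(4\delta^2)}$, for every $D$.
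\end{example}

\paragraph{Related work.}
Wang et al.\ \cite{Wang} proved that, for linear features and $d\ge d_e$, the range of a Gaussian matrix almost surely contains a global minimizer. Cartis and Otemissov \cite[Theorems 3.7 and 4.1]{CO} found the law of the shortest reduced minimizer and deduced a chi-squared bound on the probability of success that is free of $D$. Cartis, Massart and Otemissov went on to treat bound constraints \cite{CMO1} and general Lipschitz objectives \cite{CMO2}. In the absence of linear structure, their bounds decay exponentially with $D$.

Li et al.\ \cite{Li} trained neural networks in random subspaces and interpreted the smallest successful dimension as the codimension of the solution set. This interpretation is exact for affine solution sets, and Example~\ref{ex:real} shows that it can fail for curved ones. Larsen et al.\ \cite{Larsen} related the threshold to a Gaussian width; see also \cite{Cheng}. As noted in \cite{Larsen}, a small width forces a random subspace to miss any set, whereas the converse \cite{ALMT} relies on convexity.

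The closest earlier result comes from complex analysis. Alexander \cite{Alexander} considered an analytic subset of the unit ball and the linear subspaces of complementary dimension that meet it. He showed that their measure, counted without multiplicity, is bounded below in terms of the distance from the set to the origin. To our knowledge, the best such bound has not been determined. Affine subspaces are known to be extremal in two related problems: they minimize volume in a ball among minimal submanifolds through a given point (Brendle and Hung \cite{BH}), and they minimize the Gaussian measure of tubular neighbourhoods among fibres of holomorphic maps (Klartag \cite{Klartag}). Neither statement gives a lower bound on the probability of an exact intersection.

\paragraph{Our contributions.}
Suppose that the features are holomorphic and that some global minimizer has norm $\mu>0$. Put
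\[
n=d-d_e+1,\qquad \lambda=\mu^2/\delta^2,\qquad F_n(\lambda)=\prob[\chi^2_{2n}<2\lambda],\qquad F_0(\lambda)=1 .
\]
For linear features, the worst-case probability that \eqref{RP} fails is $F_n(\lambda)$; this is the complex form of the result of \cite{CO}. Theorem~\ref{thm:main} shows that, for all holomorphic features,
\[
\prob[\eqref{RP}\text{ fails}]\le
\begin{cases}
F_n(\lambda) & \text{if } d=d_e \text{ or } d_e=1,\\[2pt]
\min\{F_{n-1}(\lambda),\ \lambda^n/n!\} & \text{for every } d\ge d_e .
\end{cases}
\]
Thus holomorphic nonlinearity costs nothing at the smallest embedding dimension, and never costs more than one column of $\mA$. The same bounds hold whenever the set of minimizers contains an analytic set of codimension $d_e$. This justifies the codimension heuristic of \cite{Li}, as a sufficient condition, for complex analytic solution sets. Theorem~\ref{thm:ball} treats the case in which the point $\mA\vy$ must stay in a ball, and gives the sharp form of Alexander's theorem.

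The proofs reduce the problem to one random linear equation on an analytic set. We integrate a test function over the coefficient vectors for which this equation has no solution, and apply a maximum principle. Integration over such an exceptional set is familiar from Offord-type estimates \cite{NSV}. The new ingredient is a pair of test functions that lose nothing on affine sets. For $n\ge2$ the test function solves a parabolic equation, in the spirit of the duality method for the porous medium equation \cite{Vazquez}. For $n=1$ it is a corrected form of the Cauchy kernel in the area estimate of Ahlfors and Beurling \cite{AB}.

\paragraph{Paper outline.}
Section~\ref{sec:functions} introduces the class of objectives. Section~\ref{sec:char} carries out the reduction to one equation and bounds the probability that it has no solution. Section~\ref{sec:success} contains the bounds for \eqref{RP}, and Section~\ref{sec:concl} lists what remains open. Standard tools and one planar inequality are collected in the appendix.

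\paragraph{Notation.}
Vectors and matrices are set in bold. Norms and orthogonality are Hermitian, while $\vb\cdot\vy=\sum_j b_jy_j$ is bilinear. We write $s_+=\max\{s,0\}$, and $d\vz$ for Lebesgue measure. The standard complex Gaussian measure is $\gamma$, and $\Gamma_n$ denotes a random variable with the law of $\chi^2_{2n}/2$. For a function of one complex variable $\xi$, the operator $\ddb=\partial^2/\partial\xi\,\partial\bar\xi$ is a quarter of the Laplacian. The Levi form of a real $C^2$ function $\Phi$ at $\vp$ is the Hermitian form $\cL\Phi(\vp;\bm v)=\ddb\,\Phi(\vp+\xi\bm v)|_{\xi=0}$.

\section{Functions with low holomorphic effective dimensionality}\label{sec:functions}

\subsection{Definitions and assumptions}

\begin{definition}\label{def:hol}
A function $f:\C^D\to\R$ has \emph{holomorphic effective dimensionality at most $d_e$} if $f=g\circ\bm h$ for some holomorphic map $\bm h:\C^D\to\C^{d_e}$ and some function $g:\C^{d_e}\to\R$.
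\end{definition}

The definition covers least-squares formulations of underdetermined polynomial systems. It also covers any loss for fitting $d_e$ observations by a complex matrix or tensor factorization, by an exponential sum, or by a network with complex weights and entire activation functions. The method does not need to know $g$ or $\bm h$.

An \emph{analytic set} in an open set $\Omega\subset\C^m$ is a relatively closed subset that is locally the common zero set of holomorphic functions. We say that it has \emph{dimension at least $n$} if its complex dimension is at least $n$ at each of its points. It may be singular or reducible. Our analysis uses only the following property of $f$.

\begin{assump}\label{ass}
The integers $d_e$ and $d$ satisfy $1\le d_e\le d<D$. The set of global minimizers of $f$ contains an analytic subset $\cG^*$ of $\C^D$ of dimension at least $D-d_e$, and $\cG^*$ contains a point $\vx^*$ with $\|\vx^*\|=\mu>0$.
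\end{assump}

If $f$ is as in Definition~\ref{def:hol} and $\vx^*\ne\vo$ is any global minimizer, one can take $\cG^*=\{\vx:\bm h(\vx)=\bm h(\vx^*)\}$, by Lemma~\ref{lem:analytic}(i). If $\vo$ is a global minimizer, then \eqref{RP} is always successful.

\subsection{Geometric description}
Problem \eqref{RP} is successful whenever the random $d$-dimensional ellipsoid $\{\mA\vy:\|\vy\|\le\delta\}$ meets $\cG^*$. There are two obstacles to estimating the probability of this event.

First, for $d\ll D$ the semi-axes of the ellipsoid have length about $\delta\sqrt D$, and they are almost orthogonal to $\vx^*$. The intersection may therefore lie far from $\vx^*$, where a linearization of $\cG^*$ at $\vx^*$ carries no information.

Second, integral geometry gives the \emph{expected} number of intersection points when $d=d_e$. Since the degree of $\cG^*$ is unrestricted and may be infinite, this expectation could come from rare embeddings with many intersections. Our bounds rule this out.

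\section{Characterizing minimizers in the reduced space}\label{sec:char}

\subsection{Reduction to one random equation}

\begin{definition}\label{def:adm}
Let $n\ge1$ and $r>0$. A set $\cS$ of pairs $(\vy,w)\in\C^d\times\C$ is \emph{$(n,r)$-admissible} if it contains $(\vo,r)$ and is an analytic set of dimension at least $n$ in $\Omega\times\C$, where $\Omega$ is an open neighbourhood of $\{\|\vy\|\le1\}$. Its \emph{failure set} is
\[
\cK(\cS)=\{\vb\in\C^d:\ w\ne\vb\cdot\vy\ \text{ for all }(\vy,w)\in\cS\text{ with }\|\vy\|\le1\}.
\]
\end{definition}

Since $\cS\cap\{\|\vy\|\le1\}$ is closed and $|w-\vb\cdot\vy|\ge|w|-\|\vb\|$ on it, a compactness argument shows that $\cK(\cS)$ is open. For the same reason, if $\cK_0\subset\cK(\cS)$ is compact, then
\begin{equation}\label{eq:gap}
\inf\{|w-\vb\cdot\vy|:\ \vb\in\cK_0,\ (\vy,w)\in\cS,\ \|\vy\|\le1\}>0 .
\end{equation}

Choose a unitary matrix $\bm W$ with first column $\vx^*/\mu$, and write
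\begin{equation}\label{eq:split}
\bm W^*\mA=\begin{pmatrix}\vb^T\\ \mA'\end{pmatrix}.
\end{equation}
By unitary invariance, $\vb\in\C^d$ and the $(D-1)\times d$ matrix $\mA'$ are independent and standard Gaussian.

\begin{theorem}\label{thm:reduction}
Let Assumption~\ref{ass} hold, and put $n=d-d_e+1$ and $r=\mu/\delta$. The set
\[
\cS=\Big\{(\vy,w):\ \delta\,\bm W\begin{pmatrix}w\\ \mA'\vy\end{pmatrix}\in\cG^*\Big\}
\]
does not depend on $\vb$ and is almost surely $(n,r)$-admissible. There exists $\vy$ with $\|\vy\|\le\delta$ and $\mA\vy\in\cG^*$ if and only if $\vb\notin\cK(\cS)$.
\end{theorem}

\begin{proof}
Almost surely $\mA'$ has rank $d$. Then $\cS$ is linearly isomorphic to the intersection of $\cG^*$ with a subspace of codimension $D-d-1$. By Lemma~\ref{lem:analytic}(i), its dimension is at least $(D-d_e)-(D-d-1)=n$. The pair $(\vo,r)$ corresponds to $\vx^*$. Finally, \eqref{eq:split} shows that $\mA(\delta\vy)\in\cG^*$ exactly when $(\vy,\vb\cdot\vy)\in\cS$.
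\end{proof}

\begin{rem}[The linear case]\label{rem:linear}
Let $\cG^*$ be an affine subspace of codimension $d_e$, and let $\vx^*$ be its point of least norm. Then almost surely $\cS=\mathcal V\times\{r\}$ for an $n$-dimensional subspace $\mathcal V$. A vector $\vb$ lies in $\cK(\cS)$ when the functional $\vy\mapsto\vb\cdot\vy$ has norm less than $r$ on $\mathcal V$. The square of this norm has the law of $\Gamma_n$, so $\gamma(\cK(\cS))=F_n(r^2)$. This is the complex version of \cite[Theorem 3.7]{CO}.
\end{rem}

The ambient dimension has now disappeared. It remains to bound $\gamma(\cK(\cS))$ uniformly over admissible sets.

\subsection{Admissible sets of dimension at least two}

\begin{theorem}\label{thm:diffusion}
Let $\cS$ be $(n,r)$-admissible with $n\ge2$, and put $\lambda=r^2$.
\begin{enumerate}
\item[(i)] If $\cS\subset\{w=r\}$, then $\gamma(\cK(\cS))\le F_n(\lambda)$.
\item[(ii)] In general, $\gamma(\cK(\cS))\le\lambda^n/n!$.
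\end{enumerate}
\end{theorem}

The idea, in case (i), is to let $\vy$ diffuse in $\cS$ along $n-1$ tangent directions orthogonal to $\vy$, and to use $\|\vy\|^2$ as time. The values $\vb\cdot\vy$ then diffuse in the plane, at a rate given by $n-1$ Gaussian coordinates of $\vb$ that are independent of $\vb\cdot\vy$. A set of vectors $\vb$ of given measure spreads most slowly when it is a cylinder over a ball in $\C^n$. If its measure exceeds $F_n(\lambda)$, some of its values must reach $r$. The proof expresses this comparison through a test function, so no process on $\cS$ has to be constructed.

\begin{proof}
We treat both cases together. For $\vz=(z_1,\vz')\in\C\times\C^{n-1}$, let
\[
\rho(\vz)=\pi^{-n}e^{-\|\vz\|^2},\ \ \sigma^2=1\quad\text{in case (i)},\qquad
\rho(\vz)=\pi^{-n},\ \ \sigma^2=\max\{1,\lambda\}\quad\text{in case (ii)}.
\]
In both cases the claimed bound is $M=\int_{\|\vz\|<r}\rho\,d\vz$. By inner regularity, it suffices to show that $\gamma(\cK_0)\le M$ for every compact $\cK_0\subset\cK(\cS)$ of positive measure.

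\medskip\noindent\emph{Step 1: a small perturbation.}
By \eqref{eq:gap}, there is $\eta\in(0,r/3)$ such that $|w-\vb\cdot\vy|\ge3\eta$ whenever $\vb\in\cK_0$, $(\vy,w)\in\cS$ and $\|\vy\|\le1$. Fix $L>r$, and set $t_0=\eta^2/L^2$ and $t_1=1+t_0$. Let $\vb$ have law $\gamma$, and let $b_0$ be an independent centred complex Gaussian variable of variance $\sigma^2$. Define
\[
\cE=\{\vb\in\cK_0,\ |b_0|\le L\},\qquad q=\prob[\cE]=\gamma(\cK_0)\,(1-e^{-L^2/\sigma^2}).
\]
We shall prove that $q<M$; the theorem follows on letting $L\to\infty$. For $\vp=(\vy,w)$, put
\[
t(\vp)=t_0+\|\vy\|^2,\qquad \xi(\vp)=\sqrt{t_0}\,b_0+\vb\cdot\vy-(w-r).
\]
Then
\begin{equation}\label{eq:avoid}
|\xi(\vp)-r|\ge2\eta\quad\text{on }\cE,\ \text{ for all }\vp\in\cS\text{ with }\|\vy\|\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: the test function.}
Let $Q_1$ be a smooth probability density on $\C$, supported in $\{|\xi-r|\le\eta\}$, with $Q_1(r)>0$. Its potential $\psi_1(\xi)=\pi^{-1}\int\log|\xi-\zeta|^2\,Q_1(\zeta)\,d\zeta$ satisfies $\ddb\psi_1=Q_1$. The mean of $\psi_1$ over a circle centred at $0$ is at least $\psi_1(0)$, and it is strictly larger if the radius exceeds $r$. Since $t_1>1$,
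\begin{equation}\label{eq:kappa}
\kappa:=\int_{\|\vz\|<r}\big(\psi_1(\sqrt{t_1}\,z_1)-\psi_1(0)\big)\rho\,d\vz>0 .
\end{equation}

Let $\epsilon\in(0,1)$; none of the objects defined so far depends on it. Choose a smooth $\chi:\R\to[\epsilon/2,\infty)$ that is constant on $(-\infty,-1]$ and satisfies $s_+\le\chi(s)\le s_++\epsilon$. Put $a(t,\xi)=\chi(\lambda-|\xi|^2/t)$. Let $Q$ be the solution, given by Lemma~\ref{lem:pde}, of
\[
(n-1)\,\partial_tQ+\ddb(aQ)=0\quad\text{on }[t_0/2,t_1]\times\C,\qquad Q(t_1,\cdot)=Q_1,
\]
and define
\[
H(t,\xi)=\frac1{n-1}\int_t^{t_1}a(s,\xi)Q(s,\xi)\,ds,\qquad \psi=H+\psi_1 .
\]
The function $H$ is smooth and nonnegative. It vanishes at $t=t_1$ and tends to $0$ uniformly as $|\xi|\to\infty$. Moreover,
\begin{equation}\label{eq:H}
(n-1)\,\partial_tH=(n-1)\,\partial_t\psi=-aQ,\qquad \ddb H=Q-Q_1,\qquad \ddb\psi=Q .
\end{equation}
Finally, define the smooth functions
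\begin{align*}
R(t)&=\frac1{n-1}\int_{\C^n}Q(t,\sqrt t\,z_1)\,\big(\chi(\lambda-|z_1|^2)-\|\vz'\|^2\big)_+\,\rho\,d\vz,\\
\Phi(\vp)&=\E\big[\mathbf 1_{\cE}\,H(t(\vp),\xi(\vp))\big]-\int_{t(\vp)}^{t_1}(R(s)+\epsilon)\,ds\qquad(\|\vy\|\le1).
\end{align*}

\medskip\noindent\emph{Step 3: $\Phi\le0$ on $\cS\cap\{\|\vy\|\le1\}$.}
We have $\Phi=0$ when $\|\vy\|=1$, and $\limsup\Phi\le0$ as $|w|\to\infty$. If the claim were false, $\Phi|_{\cS}$ would therefore have a local maximum at a point $\vp=(\vy,w)$ with $\|\vy\|<1$. By Lemma~\ref{lem:max}(i), $\cL\Phi(\vp;\cdot)\le0$ on some $n$-dimensional subspace $\mathcal T\subset\C^d\times\C$. In case (i) we apply that lemma inside the hyperplane $\{w=r\}$, so that $\mathcal T\subset\C^d\times\{0\}$.

Write $t=t(\vp)<t_1$ and $\xi=\xi(\vp)$. By \eqref{eq:avoid} and \eqref{eq:H}, $\ddb H(t,\xi)=Q(t,\xi)>0$ on $\cE$. Hence $\cL\Phi(\vp;(\vo,1))=\E[\mathbf 1_\cE\,Q(t,\xi)]>0$, and so $(\vo,1)\notin\mathcal T$. The projection of $\mathcal T$ to $\C^d$ is thus $n$-dimensional. Consequently there are $(\ve_j,v_j)\in\mathcal T$, $1\le j\le n-1$, such that the $\ve_j$ are orthonormal and orthogonal to $\vy$.

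Along the line $\vp+\zeta(\ve_j,v_j)$, the arguments of $H$ are $t+|\zeta|^2$ and $\xi+\zeta(\vb\cdot\ve_j-v_j)$. Introduce the random vector
\[
\bm Z=(Z_1,\bm Z')=\big(\xi/\sqrt t,\ \vb\cdot\ve_1-v_1,\ \dots,\ \vb\cdot\ve_{n-1}-v_{n-1}\big).
\]
By \eqref{eq:H},
\begin{equation}\label{eq:trace}
\sum_{j=1}^{n-1}\cL\Phi(\vp;(\ve_j,v_j))
=\E\Big[\mathbf 1_\cE\,Q(t,\sqrt t\,Z_1)\big(\|\bm Z'\|^2-\chi(\lambda-|Z_1|^2)\big)\Big]+(n-1)(R(t)+\epsilon).
\end{equation}
The coefficient vectors $(\sqrt{t_0},\vy)/\sqrt t$ and $(0,\ve_j)$ of $(b_0,\vb)$ in $\bm Z$ are orthonormal. In case (i), $\bm Z$ is therefore standard Gaussian. In case (ii), it is Gaussian with some mean and with covariance at least $\bm I$. In both cases its density is at most $\rho$, so the expectation in \eqref{eq:trace} is at least $-(n-1)R(t)$. The sum in \eqref{eq:trace} is then positive, which contradicts the choice of $\mathcal T$.

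In particular $\Phi(\vo,r)\le0$, that is,
\begin{equation}\label{eq:start}
q\,\bar H\le\int_{t_0}^{t_1}R(s)\,ds+\epsilon,\qquad\text{where }\ \bar H=\E\big[H(t_0,\sqrt{t_0}\,b_0)\ \big|\ |b_0|\le L\big]\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: evaluation on the linear model.}
Let
\[
m(t)=\int_{\|\vz\|<r}\psi(t,\sqrt t\,z_1)\,\rho\,d\vz .
\]
By unitary invariance, $m(\|\bm u\|^2)=\int_{\|\vz\|<r}\psi(\|\bm u\|^2,\vz\cdot\bm u)\rho\,d\vz$ for $\bm u\in\C^n$. Sum the Levi forms of both sides at $\bm u=(\sqrt t,0,\dots,0)$ over the last $n-1$ coordinate directions. By \eqref{eq:H}, this gives
\[
-m'(t)=\frac1{n-1}\int_{\|\vz\|<r}Q(t,\sqrt t\,z_1)\big(\chi(\lambda-|z_1|^2)-\|\vz'\|^2\big)\rho\,d\vz .
\]
On the ball $\|\vz\|<r$ the bracket is positive, so the right-hand side is the contribution of this ball to $R(t)$. Outside the ball, $\|\vz'\|^2\ge(\lambda-|z_1|^2)_+$. There the positive part of the bracket is at most $\epsilon$, and it vanishes unless $\|\vz'\|^2\le\lambda+1$. Since $\int Q(t,\sqrt t\,z_1)\,dz_1=1/t$, we obtain
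\begin{equation}\label{eq:Rm}
R(t)\le-m'(t)+C\epsilon/t,
\end{equation}
where $C$ depends only on $n$ and $\lambda$.

By \eqref{eq:kappa}, $m(t_1)=M\psi_1(0)+\kappa$. To bound $m(t_0)$, compare the law of $z_1$ under $M^{-1}\mathbf 1_{\{\|\vz\|<r\}}\rho\,d\vz$ with the law of $b_0$ given $|b_0|\le L$. The density of the first with respect to the second is proportional to
\[
F_{n-1}\big((\lambda-|z_1|^2)_+\big)\quad\text{in case (i)},\qquad
(\lambda-|z_1|^2)_+^{\,n-1}\,e^{|z_1|^2/\sigma^2}\quad\text{in case (ii)}.
\]
Both are nonincreasing in $|z_1|$; for the second, use $\sigma^2\ge\lambda$ and $n\ge2$. The function $\psi(t_0,\cdot)$ is subharmonic, so its circular means are nondecreasing in the radius. Lemma~\ref{lem:mlr} now gives
\[
m(t_0)\le M\,\E\big[\psi(t_0,\sqrt{t_0}\,b_0)\ \big|\ |b_0|\le L\big]=M(\bar H+\psi_1(0)),
\]
where the equality holds because $\psi_1$ is harmonic near $\{|\xi|\le\eta\}$. Combining these two facts about $m$ with \eqref{eq:start} and \eqref{eq:Rm}, we find
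\[
(q-M)\,\bar H\le-\kappa+\epsilon\big(1+C\log(t_1/t_0)\big).
\]
The right-hand side is negative for small $\epsilon$. Since $\bar H\ge0$, it follows that $q<M$.
\end{proof}

\begin{corollary}\label{cor:hyper}
If $\cS$ is $(n,r)$-admissible and $n=d\ge2$, then $\gamma(\cK(\cS))\le F_n(r^2)$.
\end{corollary}

\begin{proof}
Write $\cK=\cK(\cS)$. For $\theta>0$, the set $\{(\vy,\theta w):(\vy,w)\in\cS\}$ is $(n,\theta r)$-admissible and has failure set $\theta\cK$. By Theorem~\ref{thm:diffusion}(ii),
\[
\pi^{-n}\int_{\cK}e^{-\theta^2\|\vb\|^2}d\vb=\theta^{-2n}\gamma(\theta\cK)\le r^{2n}/n! .
\]
Letting $\theta\to0$ shows that the volume of $\cK$ is at most that of the ball of radius $r$ in $\C^n$. Among sets of given volume, the centred ball has the largest Gaussian measure.
\end{proof}

\subsection{Admissible curves}
When $n=1$ there need be no tangent direction orthogonal to $\vy$, and we use a pluriharmonic test function instead. For $c\in\C$ and $v\ne0$, let
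\begin{equation}\label{eq:Pi}
\Pi(c,v)=2\re(c/v)-1 .
\end{equation}

\begin{theorem}\label{thm:curve}
If $\cS$ is $(1,r)$-admissible, then $\gamma(\cK(\cS))\le F_1(r^2)=1-e^{-r^2}$.
\end{theorem}

\begin{proof}
Let $\cK_0\subset\cK(\cS)$ be compact with $q=\gamma(\cK_0)>0$, and let $\tau\ge0$ be as in Lemma~\ref{lem:kernel}(ii). The function
\begin{equation}\label{eq:barrier}
\Phi(\vy,w)=\frac1{1+\tau}\int_{\cK_0}\big[\Pi(r,\,w-\vb\cdot\vy)+\tau\,\Pi(w,\,w-\vb\cdot\vy)\big]\,d\gamma(\vb)
\end{equation}
is pluriharmonic near $\cS\cap\{\|\vy\|\le1\}$, by \eqref{eq:gap}. It equals $q$ at $(\vo,r)$, and it tends uniformly to $q(\tau-1)/(\tau+1)<q$ as $|w|\to\infty$. Apply Lemma~\ref{lem:max}(ii) on $\{\|\vy\|\le1,\ |w|\le L\}$ with $L$ large. We obtain a point $(\vy,w)$ with $\|\vy\|=1$ and $\Phi(\vy,w)\ge q$.

At this point $\beta=\vb\cdot\vy$ is standard Gaussian. Replace both terms in \eqref{eq:barrier} by their positive parts and extend the integral to $\C^d$. Lemma~\ref{lem:kernel}(ii) then gives $q\le1-e^{-r^2}$.
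\end{proof}

\section{Bounding the success of the reduced problem}\label{sec:success}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta>0$, and put $n=d-d_e+1$.
\begin{enumerate}
\item[(i)] If $d=d_e$ or $d_e=1$, then
\[
\prob[\eqref{RP}\text{ is successful}\,]\ge\prob\Big[\chi^2_{2(d-d_e+1)}\ge\frac{2\mu^2}{\delta^2}\Big].
\]
Equality holds if the set of global minimizers is an affine subspace of codimension $d_e$ at distance $\mu$ from the origin.
\item[(ii)] If $d>d_e$, then
\[
\prob[\eqref{RP}\text{ is successful}\,]\ge\prob\Big[\chi^2_{2(d-d_e)}\ge\frac{2\mu^2}{\delta^2}\Big].
\]
\item[(iii)] For every $d\ge d_e$,
\[
\prob[\eqref{RP}\text{ is successful}\,]\ge1-\frac1{n!}\Big(\frac\mu\delta\Big)^{2n},
\]
and the constant $1/n!$ cannot be reduced.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cS$ and $r$ be as in Theorem~\ref{thm:reduction}, and let $\lambda=r^2$. Conditionally on $\mA'$, the probability of failure is at most $\gamma(\cK(\cS))$.

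(i) If $d=d_e$, then $n=1$ and Theorem~\ref{thm:curve} applies. If $d_e=1<d$, then $n=d$ and Corollary~\ref{cor:hyper} applies. The case of equality is Remark~\ref{rem:linear}.

(ii) By Lemma~\ref{lem:analytic}(i), the set $\cS\cap\{w=r\}$ is $(n-1,r)$-admissible. Its failure set contains $\cK(\cS)$ and has measure at most $F_{n-1}(\lambda)$. This follows from Theorem~\ref{thm:curve} if $n=2$, and from Theorem~\ref{thm:diffusion}(i) if $n\ge3$.

(iii) For $n\ge2$, use Theorem~\ref{thm:diffusion}(ii). For $n=1$, use (i) and $1-e^{-\lambda}\le\lambda$. In the linear case the probability of failure is $F_n(\lambda)\ge e^{-\lambda}\lambda^n/n!$, so letting $\lambda\to0$ shows that the constant is optimal.
\end{proof}

\begin{corollary}\label{cor:norm}
Let Assumption~\ref{ass} hold. With probability one there is $\vy\in\C^d$ with $f(\mA\vy)=f^*$. If $d\ge d_e+2$ and $\vy^*$ is such a point of least norm, then
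\[
\E\|\vy^*\|^2\le\frac{\mu^2}{d-d_e-1}.
\]
\end{corollary}

\begin{proof}
For the first claim, let $\delta\to\infty$ in Theorem~\ref{thm:main}(iii). By Theorem~\ref{thm:main}(ii), $\|\vy^*\|^2$ is stochastically dominated by $\mu^2/\Gamma_{d-d_e}$, and $\E[1/\Gamma_k]=1/(k-1)$ for $k\ge2$.
\end{proof}

These bounds depend only on $d-d_e$ and $\mu/\delta$. Part (iii) of the theorem is sharp for large $\delta$, and part (ii) is sharp for large $n$ in the following sense. Fix $c>0$, take $\delta=c\mu/\sqrt n$, and let $n\to\infty$. If $c>1$, the probability of success tends to one uniformly over all objectives satisfying Assumption~\ref{ass}. If $c<1$, it tends to zero in the linear case.

We next impose the constraint on $\mA\vy$ rather than on $\vy$. This is the natural reduced problem when \eqref{P} is posed on a ball, and the features then need to be holomorphic only there. We scale the ball to have radius one.

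\begin{theorem}\label{thm:ball}
Let $1\le d_e\le d<D$. Let $\cG^*$ be an analytic set of dimension at least $D-d_e$ in the open unit ball of $\C^D$, containing a point $\vx^*$ of norm $\mu\in(0,1)$. If $d=d_e$, then
\begin{equation}\label{eq:alex}
\prob[\range(\mA)\cap\cG^*\ne\emptyset]\ge(1-\mu^2)^{D-d_e},
\end{equation}
with equality for the part inside the ball of an affine subspace of codimension $d_e$ at distance $\mu$. If $d>d_e$, the probability is at least $\prob[\mathrm{Beta}(d-d_e,D-d)\ge\mu^2]$, which is its value for an affine subspace of codimension $d_e+1$ at distance $\mu$.
\end{theorem}

\begin{proof}
By dilating $\cG^*$ slightly and passing to the limit, we may assume that it is analytic near the closed unit ball, and count intersections in the closed ball. In \eqref{eq:split}, write $\mA'=\bm U\bm S$ with $\bm S=(\mA'^*\mA')^{1/2}$, and put $\tilde\vb^T=\vb^T\bm S^{-1}$. Then
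\[
\range(\mA)=\Big\{\bm W\begin{pmatrix}\tilde\vb\cdot\vy\\ \bm U\vy\end{pmatrix}:\vy\in\C^d\Big\}.
\]
Let $N=D-d$. By Lemma~\ref{lem:wishart}, $\tilde\vb$ is independent of $\bm U$ and has the law $\nu$ of $\vb/\sqrt{\Gamma_N}$, with $\Gamma_N$ independent of $\vb$. Condition on $\bm U$, and let $\cS$ be the set of $(\vy,w)$ such that $\bm W\binom{w}{\bm U\vy}\in\cG^*$. As in Theorem~\ref{thm:reduction}, $\cS$ has dimension at least $d-d_e+1$ and contains $(\vo,\mu)$. There is no intersection exactly when $\tilde\vb$ lies in the open set
\[
\cK=\{\tilde\vb:\ w\ne\tilde\vb\cdot\vy\ \text{ for all }(\vy,w)\in\cS\text{ with }\|\vy\|^2+|w|^2\le1\}.
\]

Suppose first that $d=d_e$. For a compact $\cK_0\subset\cK$, define $\Phi$ by \eqref{eq:barrier}, with $\mu$ and $\nu$ in place of $r$ and $\gamma$, and with $\tau$ from Lemma~\ref{lem:kernel}(i). By Lemma~\ref{lem:max}(ii), there is a point with $\|\vy\|^2+|w|^2=1$ at which $\Phi\ge\Phi(\vo,\mu)=\nu(\cK_0)$. At this point $\tilde\vb\cdot\vy$ has the law of the variable $\beta$ in Lemma~\ref{lem:kernel}(i). Taking positive parts as before, we get $\nu(\cK_0)\le1-(1-\mu^2)^N$, which proves \eqref{eq:alex}.

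Now suppose that $d>d_e$. Keep only the part of $\cS$ on which $w=\mu$, and condition also on $\Gamma_N$. We then need a solution of $\vb\cdot\vy=\mu\sqrt{\Gamma_N}$ with $\|\vy\|^2\le1-\mu^2$, on an analytic set through $\vo$ of dimension at least $d-d_e$. After rescaling, Theorems~\ref{thm:diffusion}(i) and~\ref{thm:curve} give
\[
\nu(\cK)\le\E\,F_{d-d_e}\Big(\frac{\mu^2\Gamma_N}{1-\mu^2}\Big)=\prob[\mathrm{Beta}(d-d_e,N)<\mu^2].
\]

For an affine subspace of codimension $k\le d$ at distance $\mu$, the same calculation together with Remark~\ref{rem:linear} shows that the probability of intersection is exactly $\prob[\mathrm{Beta}(d-k+1,N)\ge\mu^2]$. This gives both statements about affine subspaces.
\end{proof}

\paragraph{Previous bounds.}
The bound of \cite[Theorem 4.1]{CO} for real linear features is $\prob[\chi^2_{n}\ge\mu^2/\delta^2]$. Theorem~\ref{thm:main}(i) is its exact complex counterpart, now valid for nonlinear features. The bounds of \cite{CMO2} also apply to nonlinear objectives, but they use only a small ball of approximate minimizers, and so they deteriorate with $D$.

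Inequality \eqref{eq:alex} is the optimal form of the lower bound in \cite{Alexander}. Alexander also showed that, for a set of pure dimension $D-d_e$, the expected number of intersection points equals the volume of $\cG^*$ divided by that of the unit ball of $\C^{D-d_e}$. For such sets, the volume bound of Brendle and Hung \cite{BH} thus says that the expected number of intersection points is at least $(1-\mu^2)^{D-d_e}$. Inequality \eqref{eq:alex} says that the probability of having at least one is already this large.

\paragraph{Choosing $d$ and $\delta$.}
By Theorem~\ref{thm:main}(iii), the radius $\delta=\mu\,(\alpha\,n!)^{-1/(2n)}$ makes the probability of failure at most $\alpha$. For $\alpha=0.1$ and $d-d_e=0,1,2,3$, it is enough to take $\delta/\mu=3.17,\ 1.50,\ 1.09,\ 0.90$, respectively. Upper bounds on $\mu$ and $d_e$ may be used in place of their true values.

\paragraph{Affine random embeddings.}
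To minimize $f(\vp+\mA\vy)$ for a fixed starting point $\vp$, apply the results to $f(\vp+\cdot)$. Theorem~\ref{thm:main} and Corollary~\ref{cor:norm} then hold with $\mu=\|\vx^*-\vp\|$.

\section{Conclusions and future work}\label{sec:concl}
For complex analytic solution sets, the codimension and the distance to the starting point are enough to guarantee the success of a Gaussian embedding. Affine sets are exactly the worst case when $d=d_e$ or $d_e=1$, and they are within one dimension of the worst case otherwise.

We conjecture that the bound in Theorem~\ref{thm:main}(i) also holds when $d>d_e\ge2$. We have not proved this; it would follow if the hypothesis $\cS\subset\{w=r\}$ could be removed from Theorem~\ref{thm:diffusion}(i). Our results concern the existence of a short reduced minimizer, and the cost of finding one depends on the regularity of $g$ and $\bm h$. Finally, Example~\ref{ex:real} shows that a real analogue needs a hypothesis beyond smoothness or low degree, and it would be useful to find a natural one.

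\appendix
\section{Technical definitions and results}

\subsection{Gaussian matrices and likelihood ratios}\label{app:gauss}
A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. A (standard) complex Gaussian vector or matrix has independent entries with this law, and its distribution is invariant under unitary maps. The squared norm of such a vector in $\C^n$ has the law of $\Gamma_n$.

\begin{lemma}\label{lem:wishart}
Let $\vb\in\C^d$ and $\mA'\in\C^{(D-1)\times d}$ be independent and Gaussian, with $d<D$. Let $\mA'=\bm U\bm S$ be the polar decomposition. Then $\vb^T\bm S^{-1}$ is independent of $\bm U$ and has the law of $\vb^T/\sqrt{\Gamma_{D-d}}$, where $\Gamma_{D-d}$ is independent of $\vb$.
\end{lemma}

\begin{proof}
Multiplying $\mA'$ on the left by a unitary matrix preserves its law and leaves $\bm S$ unchanged, so $\bm U$ is independent of $(\bm S,\vb)$. Let $\vy$ be a unit vector. Given $\bm S$, the variable $\vb^T\bm S^{-1}\vy$ is centred Gaussian with variance $\vy^*(\mA'^*\mA')^{-1}\vy$. By unitary invariance, the reciprocal of this variance has the law of the squared distance from one column of $\mA'$ to the span of the others. That law is $\Gamma_{D-d}$. The Cram\'er--Wold theorem completes the proof.
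\end{proof}

\begin{lemma}\label{lem:mlr}
Let $\nu_1$ and $\nu_2$ be probability measures on an interval, and suppose that $\ell=d\nu_1/d\nu_2$ is nonincreasing. Then $\int\phi\,d\nu_1\le\int\phi\,d\nu_2$ for every nondecreasing $\phi$ that is integrable for both.
\end{lemma}

\begin{proof}
Integrate $(\phi(s)-\phi(s'))(\ell(s)-\ell(s'))\le0$ with respect to $\nu_2\otimes\nu_2$.
\end{proof}

\subsection{Analytic sets}

\begin{lemma}[see \cite{Chirka}]\label{lem:analytic}
Let an analytic set $\cS$ have dimension at least $n$ at a point $\vp\in\cS$.
\begin{enumerate}
\item[(i)] The intersection of $\cS$ with the common zero set of $k$ holomorphic functions vanishing at $\vp$ has dimension at least $n-k$ at $\vp$.
\item[(ii)] If $n\ge1$, there is a nonconstant holomorphic map $\varphi$ from the unit disc into $\cS$ with $\varphi(0)=\vp$.
\end{enumerate}
\end{lemma}

The following maximum principle is standard. We include its proof because we apply it at points that may be singular.

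\begin{lemma}\label{lem:max}
Let $\cS$ be an analytic set of dimension at least $n\ge1$ in an open set $\Omega\subset\C^m$.
\begin{enumerate}
\item[(i)] If $\Phi$ is $C^2$ near $\vp\in\cS$ and $\Phi|_{\cS}$ has a local maximum at $\vp$, then $\cL\Phi(\vp;\cdot)\le0$ on some $n$-dimensional subspace of $\C^m$.
\item[(ii)] Let $\mathcal C\subset\Omega$ be a compact set that meets $\cS$, and let $\Phi$ be pluriharmonic near $\cS\cap\mathcal C$. Then the maximum of $\Phi$ over $\cS\cap\mathcal C$ is attained on $\partial\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise the Levi form is positive definite on a subspace $\mathcal V$ of codimension at most $n-1$. By Lemma~\ref{lem:analytic}, there is a nonconstant holomorphic disc $\varphi$ in $\cS\cap(\vp+\mathcal V)$ with $\varphi(0)=\vp$. For small $c>0$, the function $\Phi-c\|\cdot-\vp\|^2$ is plurisubharmonic on $\vp+\mathcal V$ near $\vp$. The means of $\Phi\circ\varphi$ over small circles therefore exceed $\Phi(\vp)$, which is a contradiction.

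(ii) By (i), for $c>0$ the maximum of $\Phi+c\|\cdot\|^2$ over $\cS\cap\mathcal C$ is not attained in the interior of $\mathcal C$. Let $c\to0$.
\end{proof}

\subsection{A linear parabolic equation}
After reversing time, the equation below is a uniformly parabolic Fokker--Planck equation with smooth bounded coefficients. The lemma collects the classical existence theorem, the Gaussian bounds and the strong maximum principle for it. Conservation of mass follows by integration by parts.

\begin{lemma}[see \cite{Friedman}]\label{lem:pde}
Let $a$ be smooth and positive on $[s_0,s_1]\times\C$, and constant for large $|\xi|$. Let $c>0$, and let $Q_1$ be a smooth, compactly supported probability density. Then the problem
\[
c\,\partial_tQ+\ddb(aQ)=0,\qquad Q(s_1,\cdot)=Q_1,
\]
has a smooth solution on $[s_0,s_1]\times\C$. The solution and its derivatives decay faster than any power of $|\xi|$, uniformly in $t$. For each $t<s_1$, $Q(t,\cdot)$ is a strictly positive probability density.
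\end{lemma}

\subsection{An inequality for the Poisson kernel}
For an integer $N\ge1$, let $\beta_N$ be a standard complex Gaussian variable divided by an independent $\sqrt{\Gamma_N}$. Its law is rotation invariant, and $\prob[|\beta_N|^2>s]=(1+s)^{-N}$. Recall the function $\Pi$ from \eqref{eq:Pi}.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(i)] Let $0<\mu<1$ and $\tau=\frac1N\sum_{j=0}^{N-1}(1-\mu^2)^{-j}-1\ge0$. For $|w|\le1$ and $\beta=\sqrt{1-|w|^2}\,\beta_N$,
\[
\E\,\Pi(\mu,w-\beta)_++\tau\,\E\,\Pi(w,w-\beta)_+\le(1+\tau)\big(1-(1-\mu^2)^N\big).
\]
\item[(ii)] Let $r>0$ and $\tau=(e^{r^2}-1)/r^2-1\ge0$. For $w\in\C$ and a standard complex Gaussian $\beta$,
\[
\E\,\Pi(r,w-\beta)_++\tau\,\E\,\Pi(w,w-\beta)_+\le(1+\tau)(1-e^{-r^2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
To deduce (ii) from (i), replace $\mu$ and $w$ by $r/\sqrt N$ and $w/\sqrt N$, let $N\to\infty$, and use Fatou's lemma. Here $\Pi$ is unchanged when both arguments are scaled by the same factor, and the constants $\tau$ converge as Riemann sums. Fatou's lemma also allows us to assume $|w|<1$ in (i).

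\medskip\noindent\emph{Reduction to one real variable.}
For $c\ne0$, the function $\Pi(c,c(1-z))=(1-|z|^2)/|1-z|^2$ is the Poisson kernel. It is positive exactly when $|z|<1$. On a circle $|z|=\text{const}<1$ its mean is $1$, and the mean of its product with $1-\re z$ is $1-|z|^2$. Put $x=|w|$ and $T(x)=(1-x^2)^N$. Then
\[
\E\,\Pi(w,w-\beta)_+=\prob[|\beta|<x]=1-T(x).
\]
Write $P(v)=\Pi(\mu,v)_+$, which is integrable and has compact support. On each circle $|v|=\text{const}$, the function $P$ is symmetric and nonincreasing in the angle from $1$. The density of $w-\beta$ is symmetric and nonincreasing in the angle from $w$. By the Hardy--Littlewood rearrangement inequality, $\E P(w-\beta)$ is at most its value for $w=x$, which is
\[
J(x)=T(x)\,\frac N\pi\int P(v)\,(1-2x\re v+|v|^2)^{-N-1}\,dv .
\]
Note that $J(\mu)=1-T(\mu)$. For $0<x<1$, differentiation gives
\[
\Lambda(x):=\frac{(J/T)'(x)}{(1/T)'(x)}=\frac1x\,\E\big[\re V_x\;P(V_x)\big],\qquad V_x=x+\sqrt{1-x^2}\,\beta_{N+1}.
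\]
By the second circular mean above,
\[
\Lambda(\mu)=\E\Big(1-\frac{1-\mu^2}{\mu^2}|\beta_{N+1}|^2\Big)_+
=1-\int_0^1\Big(1+\frac{s\mu^2}{1-\mu^2}\Big)^{-N-1}ds
=1-\frac1N\sum_{j=1}^N(1-\mu^2)^j ,
\]
that is, $\Lambda(\mu)=1-(1+\tau)T(\mu)$.

We show below that $\Lambda$ is nonincreasing. Granting this, $(J-\Lambda(\mu))/T$ attains its maximum over $[0,1)$ at $x=\mu$, where it equals $\tau$. Hence
\[
J(x)+\tau(1-T(x))\le\Lambda(\mu)+\tau=(1+\tau)(1-T(\mu)),
\]
which is (i).

\medskip\noindent\emph{Monotonicity of $\Lambda$.}
Since $P$ vanishes where $\re v\le0$,
\[
\Lambda(x)=\E\Big(1+\frac{\sqrt{1-x^2}}{x}\re\beta_{N+1}\Big)_+\cdot\int P\,d\nu_x,
\]
where $\nu_x$ is the probability measure with density proportional to $(\re v)_+(1-2x\re v+|v|^2)^{-N-2}$. The function $s\mapsto\E(1+s\re\beta_{N+1})_+$ is convex and even, so the first factor is nonincreasing in $x$.

For the second factor, introduce stereographic coordinates $u\in(0,1)$ and $\phi\in(-\pi,\pi)$ by
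\[
\frac{(2\re v,\ 2\im v,\ 1-|v|^2)}{1+|v|^2}=(u,\ c_u\sin\phi,\ c_u\cos\phi),\qquad c_u=\sqrt{1-u^2}.
\]
Then $du\,d\phi=4(1+|v|^2)^{-2}dv$, and $\nu_x$ has density proportional to
\[
u\,(1-xu)^{-N-2}\,(1+c_u\cos\phi)^{N-1}.
\]
Moreover, $P=(2\mu p_u-1)_+$, where $p_u(\phi)=u/(1-c_u\cos\phi)$. The conditional density $\omega_u$ of $\phi$ given $u$ is proportional to $(1+c_u\cos\phi)^{N-1}$ and does not depend on $x$. For $x<x'$, the ratio $d\nu_x/d\nu_{x'}$ is a decreasing function of $u$. By Lemma~\ref{lem:mlr}, it is therefore enough to show that
\[
I(u)=\int_{-\pi}^{\pi}(2\mu p_u-1)_+\,\omega_u\,d\phi
\]
is nonincreasing in $u$.

Let $u'<u$, so that $c_{u'}>c_u$. For $0\le\alpha<\pi$,
\[
\int_{-\alpha}^{\alpha}p_u\,d\phi=4\arctan\Big(\sqrt{\frac{1+c_u}{1-c_u}}\,\tan\frac\alpha2\Big)\le\int_{-\alpha}^{\alpha}p_{u'}\,d\phi ,
\]
and both integrals equal $2\pi$ when $\alpha=\pi$. The set $\mathcal I=\{2\mu p_u>1\}$ is a centred arc, possibly empty, and $\omega_u$ is even and nonincreasing in $|\phi|$. Thus $\omega_u\mathbf 1_{\mathcal I}$ is a nonnegative mixture of indicators of centred arcs, and
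\[
I(u)=\int_{\mathcal I}(2\mu p_u-1)\,\omega_u\le\int_{\mathcal I}(2\mu p_{u'}-1)\,\omega_u\le\int(2\mu p_{u'}-1)_+\,\omega_u\le I(u').
\]
The last inequality follows from Lemma~\ref{lem:mlr}, because both $\omega_{u'}/\omega_u$ and $(2\mu p_{u'}-1)_+$ are nonincreasing in $|\phi|$.
\end{proof}

\end{document}
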